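# Pliable Rejection Sampling Without Uniform Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pliable rejection sampling (PRS) builds its proposal from a kernel estimate of the target. Erraqabi, Valko, Carpentier and Maillard showed that, with high probability, it returns i.i.d. samples and wastes a vanishing fraction of its budget. Their proof rests on a uniform bound for the estimator. We give a short, self-contained proof that needs no such bound. A lower tail estimate at one fixed point bounds the joint density of the output from below, and this yields both exactness and the number of samples. The constants are explicit, and the kernel may be discontinuous. We also correct a logarithmic factor in the original tuning.

## 1. Introduction

A rejection sampler pays one evaluation of the target $f$ for each point it proposes. Its output is exact when its *envelope* lies above $f$, and it is efficient when the gap between the two is small. If evaluations are expensive, it is worth spending some of them on learning the envelope.

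Gilks and Wild (1992) did this for log-concave targets. *Pliable rejection sampling* (PRS), due to Erraqabi, Valko, Carpentier and Maillard (2016, henceforth EVCM), does it for targets of smoothness $0<s\le2$ on a $d$-dimensional cube. Their main result, Theorem 2 of that paper, says that with high probability a budget of $n$ evaluations gives i.i.d. samples and only a fraction $O((\log n/n)^{s/(3s+d)})$ of the budget is lost.

To our knowledge, the original proof is the only one available. Most of its work goes into an $L_\infty$ bound for the kernel estimator. This takes Bernstein's inequality, a fine covering of the cube, and moduli of continuity for the estimator and the target. Achddou et al. (2019) later obtained a near-minimax rate with a nearest neighbor envelope. Their guarantee concerns a different algorithm and requires $s\le1$ and a target bounded away from zero. It too is proved by controlling the envelope everywhere.

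Envelopes that may fail to dominate have also been studied. The accepted points then have density proportional to the minimum of target and envelope, a fact that Tierney (1994) uses to build Markov chains. Caffo et al. (2002) estimate the rejection constant during the run, and Block and Polyanskiy (2023) analyze approximate rejection sampling in total variation.

In this paper, we show that the guarantee for PRS *does not need a uniform bound*. The joint density of the output at $(y_1,\dots,y_k)$ is at least that of an exact sampler whenever the envelope is valid *at these $k$ points*. The points are arguments of a density, so they are deterministic, and a union bound with at most $n$ terms suffices. The covering, the moduli of continuity and the upper deviations of the estimator all disappear, as does the Hölder assumption on the kernel.

The other ingredients are classical. We use the usual kernel bias computation, as EVCM do, and one tail inequality of Maurer (2003), whose short proof we include. We turn a lower bound on a density into an event by the thinning device behind splitting (Nummelin, 1978) and strong uniform times (Aldous and Diaconis, 1987).

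One correction to the original statement is unavoidable. With the initial sample size printed in EVCM, the logarithm in the rate has exponent $s/(2s+d)$, and the announced exponent $s/(3s+d)$ is false (Section 3.4). The announced rate holds once that sample size is multiplied by a logarithmic factor. We prove the guarantee for both choices.

## 2. Setting

Let $d\ge1$, $A>0$ and $D=[0,A]^d$. The target $f$ is non-negative on $D$ and zero elsewhere. It need not be normalized, and we write
$$m=\int f>0,\qquad \pi=f/m .$$
We study the following question.

> How many independent draws from $\pi$ does PRS deliver after $n$ evaluations of $f$?

### 2.1 Assumption on the target density

**Assumption 1.** There are $c,c''>0$ and $0<s\le2$ such that $f\le c$ and, for all $x,u\in\mathbb R^d$,
$$\big|f(x+u)-f(x)-\langle\nabla f(x),u\rangle\mathbf 1\{s>1\}\big|\le c''\|u\|_2^s .$$

This is the assumption of EVCM. As in their statement and their bias computation, it holds on all of $\mathbb R^d$, so it applies to the extension of $f$ by zero. Their uniform bound needs this reading too: for $f=\mathbf 1_D$ and a Gaussian kernel, the estimator has mean at most $1/2$ on the faces of $D$.

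### 2.2 Assumption on the kernel

**Assumption 2.** The kernel is $K(u)=\prod_{j=1}^dK_0(u_j)$, where $K_0$ is a probability density on $\mathbb R$ with
$$K_0\le C,\qquad \int tK_0(t)\,dt=0,\qquad \int t^2K_0(t)\,dt\le C' .$$

EVCM also require $K_0$ to be Hölder continuous. We do not, so the box kernel is allowed.

## 3. Algorithm and results

We begin with a one-point bound for the estimator. We then recall PRS and prove its guarantee.

### 3.1 Pointwise bounds for kernel regression estimation

The following is the only concentration inequality in the proof.

**Lemma 1** (Maurer, 2003). *Let $W_1,\dots,W_k$ be i.i.d. and non-negative, with mean $\mu$ and $\mathbb EW_1^2\le v$, where $v>0$. For every $\lambda>0$,*
$$\mathbb P\Big(\frac1k\sum_{i=1}^kW_i<\mu-\sqrt{2v\lambda/k}\Big)\le e^{-\lambda}.$$

*Proof.* Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbb Ee^{-tW_1}\le e^{-t\mu+t^2v/2}$ for $t>0$. By Markov's inequality, the average is below $\mu-z$ with probability at most $e^{-ktz+kt^2v/2}$. Take $z=\sqrt{2v\lambda/k}$ and $t=z/v$. ∎

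Let $X_1,\dots,X_N$ be independent and uniform on $D$. For a bandwidth $h>0$, set
$$\widehat f(x)=\frac{A^d}{Nh^d}\sum_{i=1}^Nf(X_i)K\Big(\frac{X_i-x}{h}\Big),\qquad \widehat m=\int_{\mathbb R^d}\widehat f=\frac{A^d}{N}\sum_{i=1}^Nf(X_i).$$

**Theorem 1** (proved in Appendix A). *Let Assumptions 1 and 2 hold. Let $\lambda>0$, $\tau=\sqrt{2\lambda/N}$ and $b=c''(1+dC')$. For each fixed $x$,*
$$\mathbb P\Big(\widehat f(x)<f(x)-bh^s-c(AC/h)^{d/2}\tau\Big)\le e^{-\lambda}.$$
*Moreover, $\mathbb P\big(|\widehat m-m|>cA^d\tau\big)\le2e^{-\lambda}$.*

### 3.2 Pliable rejection sampling

Fix $\delta\in(0,1)$, a budget $n$ and an integer $N$ with
$$\sqrt n\le N<n,\qquad L:=\log(NA/\delta)\ge1. \tag{1}$$
The first condition forces $N\ge2$ and $n\ge3$. The second keeps the bandwidth well defined, and is automatic if $A\ge1$ and $\delta\le1/2$. Given a parameter $H_C$, PRS uses
$$h=\Big(\frac LN\Big)^{\frac1{2s+d}},\qquad r_N=A^dH_C\Big(\frac{\log(NAd/\delta)}{N}\Big)^{\frac s{2s+d}} .$$
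This is the bandwidth in the proofs of EVCM, whose main text prints $2s+1$ for $2s+d$. The envelope and its mass are
$$G=\widehat f+\frac{r_N}{A^d}\mathbf 1_D,\qquad Z=\int G=\widehat m+r_N .$$

> **Algorithm 1: PRS** (EVCM)
>
> 1. *Initial sampling.* Draw $X_1,\dots,X_N$ and evaluate $f$ there.
> 2. *Estimation.* Form $G$, $Z$ and the scale $\theta\ge0$ described below.
> 3. *Generation.* Run $T=n-N$ independent trials. In each, draw $y$ from the density $G/Z$ and $U$ uniformly from $[0,1]$. Accept $y$ if $U\,G(y)<\theta f(y)$.
> 4. *Output.* Return the accepted points $Y=(Y_1,\dots,Y_{\widehat n})$ in order.

EVCM use the rejection constant $\widehat M=Z/(\widehat m-5r_N)$ for the normalized target $\pi$. This corresponds to $\theta=(\widehat m-5r_N)_+/m$. One can also take $\theta=1$, which does not require knowing $m$. We allow any function $\theta$ of the initial sample such that
$$1-6r_N/m\le\theta\le1\quad\text{on the event}\quad \xi=\{|\widehat m-m|\le r_N\}. \tag{2}$$
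Both choices satisfy (2).

### 3.3 Analysis

EVCM ask that $H_C$ be at least a constant $H_0$ determined by the parameters of the assumptions. Here we can take
$$H_0=b+\kappa c\,(1+AC)^{d/2},\qquad\text{where } \kappa=\sqrt{8(1+|\log A|)} .$$

**Theorem 2.** *Let Assumptions 1 and 2 and conditions (1) and (2) hold. Suppose that $H_C\ge H_0$ and $8r_N\le m$. Then there is an event $\mathcal E$ of probability larger than $1-\delta$ such that, given $\mathcal E$ and $\widehat n$, the samples $Y_1,\dots,Y_{\widehat n}$ are i.i.d. with density $\pi$. On $\mathcal E$,*
$$\widehat n\ \ge\ k_0:=n-N-9nr_N/m .$$
*In particular, let $\beta=s/(3s+d)$, $\ell=\log(nAd/\delta)$ and $R=2+9A^dH_C/m$.*

*(i) If $N=\lceil n^{1-\beta}\ell^{\beta}\rceil$, then on $\mathcal E$,*
$$\widehat n\ge n\left[1-R\Big(\frac{\log(nAd/\delta)}{n}\Big)^{\frac s{3s+d}}\right].$$

*(ii) If $N=\lceil n^{1-\beta}\rceil$, as in EVCM, then on $\mathcal E$,*
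$$\widehat n\ge n\left[1-R\,\ell^{\frac s{2s+d}}\,n^{-\frac s{3s+d}}\right].$$

*For either choice, (1) and $8r_N\le m$ hold once $n$ is large enough.*

*Proof.* Put $\eta=\delta/n^2$, $\lambda=\log(1/\eta)$ and $\tau=\sqrt{2\lambda/N}$.

**Step 1: the envelope at one point.** By (1),
$$2\lambda\le8\log(N/\delta)=8(L-\log A)\le\kappa^2L ,$$
so $\tau\le\kappa h^{s+d/2}$. Also $h\le1$, because $ch^s\le H_0h^s\le r_N/A^d\le m/A^d\le c$. Hence
$$bh^s+c(AC/h)^{d/2}\tau\le H_0h^s\le r_N/A^d\qquad\text{and}\qquad m\tau\le cA^d\tau\le r_N .$$
Theorem 1, together with $f=0$ outside $D$, now gives
$$\mathbb P\big(G(x)<f(x)\big)\le\eta\ \text{ for each fixed }x,\qquad \mathbb P(\xi)\ge1-2\eta. \tag{3}$$

**Step 2: the density of the output.** Given the initial sample, a trial produces an accepted point with sub-probability density $a=\min(G,\theta f)/Z$. It rejects with probability $1-\int a$. So on $\{\widehat n=k\}$, for $0\le k\le T$, the output has sub-probability density
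$$q_k(y_1,\dots,y_k)=\mathbb E\left[\binom Tk\Big(1-\int a\Big)^{T-k}\prod_{i=1}^ka(y_i)\right].$$

Let $p=\theta m/Z$. On $\xi$ we have $m\le Z\le m+2r_N$, so by (2),
$$1-\frac{8r_N}{m}\le\frac{m-6r_N}{m+2r_N}\le p\le1 .$$
We always have $a\le p\pi$, hence $1-\int a\ge1-p$. On $\xi$, we also have $a(y)=p\pi(y)$ wherever $G(y)\ge f(y)$. Define
$$w_k=\mathbf 1_\xi\binom Tkp^k(1-p)^{T-k}\in[0,1],\qquad \alpha_k=(\mathbb Ew_k-k\eta)_+ .$$
Applying (3) at the $k$ fixed points $y_1,\dots,y_k$, we obtain
$$q_k(y)\ \ge\ \mathbb E\Big[w_k\,\mathbf 1\{G(y_i)\ge f(y_i)\text{ for all }i\}\Big]\prod_{i=1}^k\pi(y_i)\ \ge\ \alpha_k\prod_{i=1}^k\pi(y_i). \tag{4}$$

**Step 3: the event.** Let $V$ be uniform on $[0,1]$ and independent of the output. Set
$$\mathcal E=\Big\{\widehat n\ge k_0,\quad V\,q_{\widehat n}(Y)\le\alpha_{\widehat n}\prod_{i=1}^{\widehat n}\pi(Y_i)\Big\}.$$
By (4), for $k\ge k_0$ the output has density exactly $\alpha_k\prod_i\pi(y_i)$ on $\mathcal E\cap\{\widehat n=k\}$. This proves the i.i.d. claim and shows that $\mathbb P(\mathcal E)=\sum_{k\ge k_0}\alpha_k$.

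On $\xi$, since $\sqrt{2T\lambda}=\tau\sqrt{TN}\le nr_N/m$, we have $Tp-\sqrt{2T\lambda}\ge k_0$. Lemma 1 for $T$ Bernoulli$(p)$ variables, with $v=1$, then gives $\sum_{k\ge k_0}w_k\ge(1-\eta)\mathbf 1_\xi$. As $n\ge3$,
$$\mathbb P(\mathcal E)\ \ge\ (1-\eta)(1-2\eta)-\eta\sum_{k=0}^Tk\ \ge\ 1-\Big(3+\frac{n^2}2\Big)\eta\ >\ 1-\delta .$$

For (i) and (ii), substitute $N$ into $k_0$. Use $\lceil t\rceil\le2t$ for $t\ge1$, together with
$$\ell\ge1,\qquad r_N\le A^dH_C(\ell/N)^{\frac s{2s+d}},\qquad (1-\beta)\frac{s}{2s+d}=\beta .$$
The last assertion holds because, for large $n$, both choices satisfy $n^{2/3}\le N=o(n)$. ∎

### 3.4 Discussion

**The logarithmic factor.** Part (i) is the rate announced by EVCM. With their value of $N$, the order in part (ii) cannot be improved. To see this, fix $f$, $\delta$ and $H_C$, take $N=\lceil n^{1-\beta}\rceil$, and let $n\to\infty$.

Since $r_N\sqrt N\to\infty$, Chebyshev's inequality gives $|\widehat m-m|\le r_N/2$ with probability tending to one. On that event, a trial is accepted with probability
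$$\int a\le\frac{m}{m+r_N/2}\le1-\frac{r_N}{3m}.$$
Since $r_N\sqrt n\to\infty$, Chebyshev's inequality for the binomial count gives $\widehat n\le n(1-r_N/(4m))$ with probability tending to one. Here $r_N$ is of order $\ell^{s/(2s+d)}n^{-\beta}$, which is not $O((\ell/n)^\beta)$. The discrepancy enters the original proof in its final substitution of $N$.

**The event $\mathcal E$.** Conditionally on $\mathcal E$, the samples are exactly i.i.d., which is stronger than a bound in total variation. The variable $V$ belongs to the analysis only and needs no extra randomness. If the first trial accepts when $U<t$, with $t\in[0,1]$, take $V=U/t$ on acceptance and $V=(U-t)/(1-t)$ on rejection. This variable is uniform and independent of the output.

**Domination everywhere.** The original proof also shows that $G\ge f$ on the whole cube with high probability. This is not part of the statement of the main theorem, but it matters for the loss of Achddou et al. (2019), which counts samples only under a valid envelope. Appendix B recovers it for Hölder kernels. The proof of Theorem 2 does not use that appendix.

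## 4. Conclusion

The guarantee for PRS follows from a lower tail bound at a single point and the density inequality (4). The kernel enters the proof only through (3) and the identity $\int\widehat f=\widehat m$. The same argument therefore applies to any random envelope whose mass is controlled and which dominates the target at each fixed point with probability at least $1-\delta/n^2$.

## Appendix A. Proof of Theorem 1

The value $\widehat f(x)$ is the average of the i.i.d. variables $W_i=(A/h)^df(X_i)K((X_i-x)/h)$. Since $K$ has mean zero and $\|u\|_2^s\le1+\|u\|_2^2$, Assumption 1 gives
$$\mathbb E\widehat f(x)=\int f(x+hu)K(u)\,du\ \ge\ f(x)-c''h^s\int\|u\|_2^sK(u)\,du\ \ge\ f(x)-bh^s. \tag{5}$$
We have $0\le W_1\le c(AC/h)^d$ and $\mathbb EW_1\le c$, so $\mathbb EW_1^2\le c^2(AC/h)^d$. By Lemma 1,
$$\mathbb P\Big(\widehat f(x)<\mathbb E\widehat f(x)-c(AC/h)^{d/2}\tau\Big)\le e^{-\lambda}. \tag{6}$$
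Together, (5) and (6) prove the first claim. For the second, apply Lemma 1 with $v=c^2$ to $f(X_i)$ and to $c-f(X_i)$. ∎

## Appendix B. Extension to domination everywhere

This optional complement applies the covering idea of EVCM to (6). We keep the notation of Section 3.3.

**Proposition 3.** *In the setting of Theorem 2, suppose also that $|K_0(t)-K_0(t')|\le C''|t-t'|^\varepsilon$ for some $C'',\varepsilon>0$ and all $t,t'$. There is $\gamma>0$, depending only on $d,s,A,c,C,C'',\varepsilon$, such that if $H_C\ge1+\sqrt{1+\gamma}\,H_0$, then Theorem 2 holds with*
$$\mathcal E=\xi\cap\{G\ge f\text{ everywhere}\}\cap\{\widehat n\ge k_0\}.$$

*Proof.* Let $\Delta=\widehat f-\mathbb E\widehat f$ and $Q=2cA^ddC^{d-1}C''$. Changing one coordinate at a time in $K$ gives
$$|\Delta(x)-\Delta(x')|\le Qh^{-d-\varepsilon}\|x-x'\|_\infty^\varepsilon .$$
Take a grid in $D$ of mesh $(h^{s+d+\varepsilon}/Q)^{1/\varepsilon}$. Every value of $\Delta$ on $D$ is then within $h^s$ of its value at some grid point. Since $h\ge1/N$ and $N\ge2$, the grid has at most $N^\gamma$ points, for some $\gamma$ depending only on the listed constants.

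Apply (6) at each grid point with $(1+\gamma)\lambda$ in place of $\lambda$. Since $\lambda\ge\log N$, the total failure probability is at most $N^\gamma e^{-(1+\gamma)\lambda}\le\eta$. When no failure occurs, (5) gives
$$\widehat f\ge f-\big(1+\sqrt{1+\gamma}\,H_0\big)h^s\quad\text{on }D,$$
so $G\ge f$ everywhere.

For every initial sample in $\xi\cap\{G\ge f\text{ everywhere}\}$, we have $a=p\pi$. The count is then Binomial$(T,p)$, and given the count, the samples are i.i.d. with density $\pi$. By Step 3, the count is below $k_0$ with probability at most $\eta$. Hence $\mathbb P(\mathcal E)\ge1-4\eta>1-\delta$. ∎
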